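# Fixed points of the quasi-diagonal Hopfield model from a single sign rule

Claude

*Autonomous unpublished manuscript*

We give a short proof of Litinskii's theorem on the Hopfield network whose connections lie on the first super- and sub-diagonals. The theorem states that $p$ inner minima in the sequence of connections produce exactly $2^p$ fixed points up to a common sign, and it lists them. The proof uses one rule: a sum of two numbers is positive exactly when every term of largest modulus is positive. This rule turns the stability inequalities directly into the list of their solutions. Equal connections are allowed. The same argument covers a) arbitrary signs, b) more distant diagonals and c) periodic boundary conditions.

## 1. Introduction

Let $n\ge2$, and let $\mathbf A$ be a symmetric $n\times n$ matrix whose only nonzero elements are

$$a_j=a_{j,j+1}=a_{j+1,j},\qquad j=1,\dots,n-1 .$$

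It describes an open chain of spins $s_i=\pm1$ in which *bond* $j$ joins spins $j$ and $j+1$. The fixed points of the corresponding Hopfield network are the local maxima of the functional

$$F(\mathbf s)=(\mathbf{As},\mathbf s)=2\sum_{j=1}^{n-1}a_js_js_{j+1}.\tag{1}$$

Litinskii [1] described all these maxima. His proof determines the spins one after another. It treats separately the increasing and decreasing stretches of the sequence $\{a_j\}$, its turning points, and the positive and negative branches of the solution.

For random chains the result is older. It goes back to Li [2] (see the account in [3]) and appears in the work of Derrida and Gardner [4]. The shortest earlier argument we know uses the bond variables $a_js_js_{j+1}$; it is indicated by Burda, Krzywicki and Martin [5, Sec. III A]. Written out, it has three parts:

1. Stability forces a negative bond to lie between two positive bonds of larger modulus.
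2. For the converse, two minima of $\{|a_j|\}$ cannot be adjacent.
3. Hence, if only minima are negative, each spin has either no negative bond or one that is outweighed, and so is stable.

We replace these three parts by one equivalence. The idea behind it, that a spin of a chain obeys its heavier bond, is not ours. It is the one-dimensional case of the influence criterion used by Newman and Stein [6, Sec. 3.2.2], who study the dynamics for continuously distributed couplings. In that approach the chain is divided into domains, each governed by a locally largest bond [7]. Here we state the rule as a necessary and sufficient condition that includes ties. Applied to each spin, it gives the theorem with no separate converse, no adjacency argument and no analysis of domains. The bond argument is already short, so the gain over it is modest; the gain over [1] is much larger.

Section 2 states the theorem. Sections 3 and 4 treat other diagonals and rings, including the relations that [1] obtains from computer simulations. The proofs of the Theorem and the Proposition are in the Appendix and use no result from the cited papers.

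## 2. Maxima for open boundary conditions

**1) Setting of the problem.** In this section all $a_j$ are positive, as in the theorem of [1]. Let $h_i=(\mathbf{As})_i$ be the local field. Reversing spin $i$ lowers $F$ by $4h_is_i$. As in [1], we call $\mathbf s$ a *maximum* if every such reversal strictly lowers $F$:

$$h_is_i>0,\qquad i=1,\dots,n.\tag{2}$$

By the form of the matrix,

$$h_is_i=a_{i-1}s_{i-1}s_i+a_is_is_{i+1},\tag{3}$$

where the first term is absent for $i=1$ and the second for $i=n$. Since $\mathbf s$ and $-\mathbf s$ are maxima together, we follow [1] and count the maxima with $s_1=+1$.

Bond $j$ is an *inner minimum* if $2\le j\le n-2$ and $a_j<\min(a_{j-1},a_{j+1})$. The graphs of [1] place this minimum at the point $j+1$. We do not assume that neighboring coefficients are different.

**2) Main theorem**

*Let the positive sequence $a_1,\dots,a_{n-1}$ have $p$ inner minima $j_1<\dots<j_p$. A configuration $\mathbf s$ is a maximum of $F$ if and only if*

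$$s_{j+1}=s_j\quad\text{for all } j\notin\{j_1,\dots,j_p\}.\tag{4}$$

*Thus there are exactly $2^p$ maxima with $s_1=+1$. They are the branches of the following binary tree: start from $s_1=+1$, copy the current value along the chain, and split every branch into a positive and a negative one at each of the points $j_1+1,\dots,j_p+1$.*

**3) Values and generating configurations.** Let $W\subseteq\{j_1,\dots,j_p\}$ be the set of bonds at which a maximum $\mathbf s$ changes sign. Each such bond contributes $-2a_j$ to (1) in place of $2a_j$, so

$$F(\mathbf s)=F_0-4\sum_{j\in W}a_j,\qquad F_0=2\sum_{j=1}^{n-1}a_j .$$

Let $\mathbf g^{(j)}$ equal $+1$ on the first $j$ spins and $-1$ on the rest. If $s_1=+1$, then $\mathbf s$ is the coordinate-wise product of the $\mathbf g^{(j)}$ with $j\in W$, since the two configurations have the same first spin and the same sign changes. Moreover, $F(\mathbf g^{(j)})=F_0-4a_j$, and therefore

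$$F(\mathbf s)=\sum_{j\in W}F(\mathbf g^{(j)})-(|W|-1)F_0 .$$

These are the relations (11)–(13) of [1] for arbitrary $p$.

## 3. Arbitrary signs and higher quasi-diagonals

Now let $\mathbf A$ be any real symmetric matrix with zero diagonal and with one or two nonzero elements in each row. Maxima are again defined by (2). A bond is a pair $\{i,k\}$ with $a_{ik}\ne0$. We call a bond *weak* if each of its two spins has another bond of strictly larger modulus.

**Proposition.** *A configuration is a maximum if and only if $a_{ik}s_is_k>0$ on every bond that is not weak.*

Suppose that the nonzero elements fill the $r$-th super- and sub-diagonals, with $n\ge2r$. The bonds then form $r$ open chains. Deleting all $p$ weak bonds leaves $r+p$ chains. On each of them one spin is free, and the Proposition determines the others. Hence there are $2^{r+p-1}$ maxima with $s_1=+1$. For $r=2$ and $r=3$ these are the counts in Section 3 of [1].

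## 4. Periodic boundary conditions

Let $n\ge3$, and close the chain by a bond $a_n=a_{n,1}\ne0$. The coefficients may have any signs. Let $\varepsilon$ be the sign of $a_1a_2\cdots a_n$.

**4.1. Number of maxima.** If the ring has $p\ge1$ weak bonds, deleting them leaves $p$ open chains. So there are $2^{p-1}$ maxima with $s_1=+1$.

If $p=0$, all $n$ bond terms must be positive. The first $n-1$ conditions determine $\mathbf s$ from $s_1$. The last then holds exactly when $\varepsilon=+1$, because the product of all the terms is $a_1\cdots a_n$. So there is one maximum with $s_1=+1$ if $\varepsilon=+1$, and none if $\varepsilon=-1$.

**4.2. Comparison with the open chain.** Suppose, as in [1], that $|a_n|<|a_j|$ for all $j<n$. The closing bond is then weak, and adding it does not change which of the other bonds are weak. By the Proposition, the ring and the open chain have the same maxima. The values of $F$ differ by $2a_ns_ns_1=\pm2|a_n|$.

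Next put $s_i=d_i\sigma_i$, where $d_i=\prod_{j<i}\operatorname{sign}a_j$. Then

$$a_js_js_{j+1}=|a_j|\sigma_j\sigma_{j+1}\quad(j<n),\qquad a_ns_ns_1=\varepsilon|a_n|\sigma_n\sigma_1 .$$

The Proposition imposes no condition on the closing bond. Hence this substitution matches the maxima for the coefficients $a_j$ with those for the coefficients $|a_j|$. The corresponding values of $F$ agree for the open chain, and for the ring with $\varepsilon=+1$. For the ring with $\varepsilon=-1$ they differ by $\pm4|a_n|$. This proves the relations found numerically in Subsection 4.2 of [1].

## 5. Conclusions

When a spin has at most two bonds, its stability inequality only requires its heaviest bonds to contribute positively. Which bonds are heaviest depends on the matrix and not on the configuration, so the inequalities can be read off as equalities between spins.

The rule fails for three terms, as the sum $3-2-2$ shows. It therefore does not answer the question raised in [1] about matrices with both the first and the second quasi-diagonals present.

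## Appendix

We call a bond *heaviest* at one of its spins if no bond at that spin has a larger modulus. In a tie, both bonds are heaviest.

**Proof of the Theorem.** A sum of one or two real numbers is positive if and only if every term of largest modulus is positive. Indeed, a term of strictly largest modulus gives the sum its sign, and two terms of equal modulus cancel unless they have the same sign.

The terms $a_js_js_{j+1}$ in (3) have moduli $a_j$. So the inequalities (2) say exactly that $s_{j+1}=s_j$ whenever bond $j$ is heaviest at one of its spins. A bond is heaviest at neither spin exactly when it has a strictly larger neighbor on each side, that is, when it is an inner minimum. Thus (2) is equivalent to (4).

Read from left to right, (4) leaves two choices for $s_{j+1}$ at each of the $p$ inner minima and one choice elsewhere. This is the stated tree, with its $2^p$ branches. ∎

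**Proof of the Proposition.** The sum $h_is_i=\sum_k a_{ik}s_is_k$ has one or two nonzero terms, of moduli $|a_{ik}|$. By the same rule, (2) says exactly that $a_{ik}s_is_k>0$ on every bond that is heaviest at one of its spins. These are the bonds that are not weak. ∎
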